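# Fill versus Rank: A Near-Tight Trade-off for Sparsified Hessians in Quadratic Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type solvers for entropic optimal transport (OT), such as cuRegOT, replace the dual Hessian by a sparse matrix plus a low-rank matrix. They rely on symbolic analysis to keep the sparse Cholesky factor small. We determine, up to logarithmic factors, how well this can work in the worst case. The setting is two clouds of $n$ points in a fixed dimension $d\ge3$, normalized squared Euclidean cost, and regularization $\eta\le1$. If the factor may have $F$ structural nonzeros, with $2n\le F\le cn^2/\log^2n$, then the rank needed for a small constant spectral error, after diagonal scaling, is
$$\min\{n,\ \eta^{-d/2},\ \eta^{-(d-1)/2}(n^2/F)^{1/d}\}.$$
The lower bound covers all sparsity patterns, numerical values and elimination orderings. The upper bound is attained by a block-diagonal pattern that needs no symbolic analysis. In $\mathbb R^3$, with $\eta$ of order $1/(n\log^3n)$, we obtain a plan concentrated on $16n$ entries for which every top-$k$ Hessian near the optimum, $k\ge64n$, takes $\Omega(n^3/\log^3n)$ operations to factor. We also show that the lower bound fails in the plane.

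## 1 Introduction

Optimal transport compares two distributions through the cheapest way of moving one onto the other. Entropic regularization (Cuturi, 2013) turns this into a smooth problem. For a cost matrix $M\in\mathbb R^{n\times n}$, positive probability vectors $a,b$ and a parameter $\eta>0$, one minimizes
$$f(x)=\eta\sum_{i,j}T_{ij}(x)-\alpha^Ta-\beta^Tb,\qquad T_{ij}(x)=e^{(\alpha_i+\beta_j-M_{ij})/\eta},$$
over $x=(\alpha,\beta_1,\dots,\beta_{n-1})$, with $\beta_n=0$. We write $f^*$ for the minimum and $T^*$ for the optimal plan.

For small $\eta$, most entries of $T^*$ are often negligible. Several solvers therefore sparsify the Hessian of $f$ (Tang et al., 2024; Tang and Qiu, 2024). The sparse-plus-low-rank method (SPLR; Wang and Qiu, 2025) also adds a correction of rank two. Its GPU version, cuRegOT (Qiu, 2026), keeps the $k$ largest entries of $T$ and applies sparse Cholesky factorization. Qiu identifies symbolic analysis, which searches for an ordering with little fill, as the bottleneck, and spreads its cost over $S$ iterations.

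This leaves open how much the search can achieve. If symbolic analysis were free and always found the best ordering, would a sparse plan give a sparse factor? If not, could another pattern or a higher rank make up the difference?

This article answers these questions in the worst case for the squared Euclidean cost in fixed dimension.

1. For $d\ge2$, we construct a block-diagonal sparsification whose error obeys an area law. It holds for arbitrary point clouds, marginals and dual iterates.
2. For $d\ge3$ and $F\le cn^2/\log^2n$, we show that no pattern or ordering improves the resulting worst-case rank bound by more than a polylogarithmic factor.
3. For $d\ge3$, we locate the scale $\eta=n^{-2/(d-1)+o(1)}$ at which a plan concentrated on $O(n)$ entries can force an almost dense factor.
4. For $d=2$ and uniform marginals, we show that reordering does beat the area law by a polynomial factor.

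The results concern the cost and accuracy of a step. They are not lower bounds on the number of outer iterations.

## 2 Related Work

**Hessian sparsification.** Tang et al. (2024) and Wu et al. (2025) prove approximate sparsity of the Hessian for sufficiently small regularization. Pan et al. (2026) tie a threshold to the gradient norm. Wang and Qiu (2025) bound the extreme eigenvalues of sparsified Hessians, and Qiu (2026) uses those bounds to prove linear convergence with reused patterns. These results do not control the size of the Cholesky factor.

**Structure of entropic plans.** Low-rank kernel approximation (Altschuler et al., 2019) and $L^2$ bounds on the plan (Stromme, 2023) give complexity measures of order roughly $\eta^{-d}$, without a fill budget. Bonafini and Schmitzer (2021) study domain decomposition. Our upper bound works in the coordinates of Minty (1962), which Carlier et al. (2023) used to estimate entropic costs. It partitions them by a randomly shifted quadtree, as in Arora (1998).

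**Separators in geometry.** Small separators lead to small factors (Lipton et al., 1979), and they exist for well-shaped geometric graphs (Miller et al., 1997). Three-dimensional Delaunay graphs can be far worse (Erickson, 2001), so some bad patterns are to be expected as $\eta\to0$. The closest precedent for our example is due to Loiskekoski and Ziegler (2017). Following a claim of Thurston, they construct simple 4-polytopes whose separators have size $\Omega(n/\log n)$. Our contribution is the matching dependence on $\eta$, fill and rank. The network we use is a variant of the de Bruijn network, and the routing argument for it is standard (Leighton, 1992).

## 3 Motivation and Preliminaries

### 3.1 Sparsified Hessians

Throughout, $n\ge2$, $0<\eta\le1$, and
$$M_{ij}=|X_i-Y_j|^2,\qquad X_i,Y_j\in\mathbb R^d,\qquad\max_{i,j}M_{ij}=1.$$
This is the normalization of Qiu (2026). We call such a problem a *$d$-dimensional instance*. Positive constants $c,C$ depend only on $d$ and may change between occurrences.

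Let $\hat a,\hat b$ be the row and column sums of $T=T(x)$. The Hessian $H=\nabla^2f(x)$ is
$$\eta^{-1}\begin{bmatrix}\operatorname{diag}(\hat a)&T\\T^T&\operatorname{diag}(\hat b)\end{bmatrix}$$
with its last row and column removed. Its diagonal part $D$ satisfies $0\prec H\preceq2D$. For an index set $\Omega$, the matrix $H_\Omega$ keeps $D$ and the off-diagonal entries indexed by $\Omega$. SPLR takes steps $-\gamma B^{-1}\nabla f$, where $B=H_\Omega+\tau I+R$ and $\operatorname{rank}R\le2$.

### 3.2 Fill and Rank

For a symmetric matrix $A$, let $\operatorname{fill}(A)$ be the number of structural nonzeros in its Cholesky factor under the best ordering. Equivalently, it is the least number of vertices plus edges in a chordal graph containing the graph of $A$. A chordal graph has a tree decomposition whose bags are cliques. See Vandenberghe and Andersen (2015) for both facts.

The rank needed at a fill budget $F$ is
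$$r_\epsilon(H,F)=\min\big\{\operatorname{rank}R:\ \|D^{-1/2}(H-A-R)D^{-1/2}\|_2\le\epsilon,\ A=A^T,\ \operatorname{fill}(A)\le F\big\}.$$
The entries of $A$ are unrestricted, so shifts and reweighting are allowed. We compare this rank with
$$\Phi=\min\{n,\ \eta^{-d/2},\ \eta^{-(d-1)/2}(n^2/F)^{1/d}\}.$$

## 4 Method: Two Constructions

### 4.1 Overview

- For the upper bound, we place each row and column of $T$ at an *anchor* in $\mathbb R^d$ and group nearby anchors. Large entries can join distant anchors, but convexity limits the total weighted length of such connections.
- For the lower bound, we make the plan follow a mixing network with many long parallel connections and only logarithmically many layers.

### 4.2 Block Sparsification

**Algorithm 1.** *Input:* the points, $T=T(x)$, and an integer block size $1\le s<2n$.

1. Translate all points so that $X_1=0$, and multiply them by $\sqrt{2/\eta}$. Their norms are now at most $\varrho=\sqrt{8/\eta}$.
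2. Compute the anchors
$$\zeta_i=X_i+\sum_jT_{ij}Y_j/\hat a_i,\qquad\zeta'_j=Y_j+\sum_iT_{ij}X_i/\hat b_j.$$
3. Take nested cubic grids of sides $1,2,4,\dots$, ending at the first power of two that is at least $\varrho$. Shift them together by a uniformly random vector in a largest cell.
4. Make a block from each maximal cell containing at most $s$ anchors, counted with multiplicity. Each remaining anchor forms its own block.
5. Return the set $\Omega$ of pairs $(i,j)$ whose anchors share a block.

The anchors cost $O(dn^2)$ operations and are row and column reductions, like the gradient. The blocks of $H_\Omega$ can be factored independently as dense matrices.

### 4.3 A Mixing Network

Let $d\ge3$, let $L\ge2$ be a power of two, and put $Q=\{0,\dots,L-1\}^{d-1}$ and $W=|Q|$. A *round* acts on two coordinates $(v_1,v_l)$ and leads from $Q$ back to $Q$ in seven steps.

- **Step 1.** Replace $v_l$ by $\lfloor v_l/2\rfloor$. The image consists of the box $\{v\in Q:v_1,v_l<L/2\}$ and a translate of it.
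- **Steps 2–6.** Keep the first box fixed. Move the second through the following offsets from the first, in units of $L/2$:
$$(1,0)\to(2,0)\to(3,1)\to(3,5)\to(0,2)\to(0,1).$$
- **Step 7.** Replace $v_1$ by either $2v_1$ or $2v_1+1$.

Perform $2\log_2L$ rounds for each $l=2,\dots,d-1$ in turn. This gives $K\le14\log_2W$ steps. Step $t$ is a relation between sets $V_t,V_{t+1}\subset\{0,\dots,3L\}^{d-1}$, for $0\le t<K$.

The network $\mathcal N$ has layers $0,\dots,3K$. Layers $3t$ and $3t+1$ are copies of $V_t$, joined by the identity matching. Layers $3t+2$ and $3t+3$ are copies of $V_{t+1}$, joined in the same way. The relation of step $t$ joins layers $3t+1$ and $3t+2$.

Every layer has $W$ or $W/2$ nodes. Consecutive layers form a biregular graph, and all degrees in $\mathcal N$ are at most three. The nodes of layer $0$ are called *inputs*.

### 4.4 From the Network to a Transport Problem

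Fix integers $J,q\ge1$ and put $\lambda=\log_2n$. Take $J$ copies of $\mathcal N$. In each copy, assign $qW$ points to each end layer and $2qW$ points to every other layer, divided evenly among its nodes. Even layers hold sources and odd layers hold targets.

Between two consecutive layers, spread mass $qW$ evenly over the pairs of points at adjacent nodes. Every point receives total mass one, and the positive entries lie in $[1/(16q),1/q]$. Counting mass shows that a copy has $3KqW$ sources and equally many targets.

Under the first assumption below, the copies use at most $42\lambda JqW<n$ points on each side. Divide the remaining points into *padding groups* of $q$ sources and $q$ targets, with possibly one smaller group. Give each group the constant doubly stochastic matrix, and let target $n$ be a padding point. The result is an $n\times n$ doubly stochastic matrix $P$.

Write $\mathrm{KL}(U\|V)=\sum_{ij}[U_{ij}\ln(U_{ij}/V_{ij})-U_{ij}+V_{ij}]$.

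**Proposition 4.1.** *For $d\ge3$ there is $c_1>0$ with the following property. Suppose that*
$$50\lambda JqW\le n\le50\cdot2^d\lambda JqW,\qquad LJ^{1/d}\le c_1\eta^{-1/2}\lambda^{-3/2}.$$
*Then some $d$-dimensional instance with uniform marginals satisfies, for every $x$,*
$$\mathrm{KL}(P/n\,\|\,T(x))\le n^{-10}+(f(x)-f^*)/\eta.\tag{1}$$

The proof stacks the layers along the last coordinate and bends them so that the reduced cost vanishes exactly on the network edges. All proofs are in Appendix A.

## 5 Theoretical Analysis

### 5.1 The Trade-off between Fill and Rank

**Theorem 5.1.** *Let $d\ge2$ and $F\ge2n$. For every $d$-dimensional instance and every $x$, there is a set $\Omega$ such that $H_\Omega$ is block diagonal after a permutation, its blocks have order at most $F/(2n)$, and*
$$\|D^{-1/2}(H-H_\Omega)D^{-1/2}\|_{\mathrm{Frob}}^2\le C\Phi.$$
*In particular, $r_\epsilon(H,F)\le C\Phi/\epsilon^2$ for all $\epsilon>0$.*

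Algorithm 1 meets this bound in expectation. The last term of $\Phi$ is the interface area obtained by cutting a cube of side $\eta^{-1/2}$ into $n^2/F$ equal cubes. The theorem says that this count remains valid with no regularity assumption on the data.

Qiu (2026) assumes that $\Omega$ contains the first row and column of $T$. Adding them increases the fill by at most $4n$ and does not increase the Frobenius error.

**Theorem 5.2.** *Let $d\ge3$, $0<\eta\le1$ and $2n\le F\le cn^2/\log^2n$. There is a $d$-dimensional instance with uniform marginals whose Hessian at the optimum satisfies*
$$r_{1/200}(H,F)\ge r_*:=\big\lfloor c\,\Phi/\log^{3d/2}n\big\rfloor.$$
*Moreover, let $B=A+R\succ0$, with $A$ symmetric and $\operatorname{fill}(A)\le F$. For every $\gamma>0$, the linearized step $I-\gamma B^{-1}H$ has at least $r_*-\operatorname{rank}R$ eigenvalues of modulus greater than $1/401$.*

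In this range, then, optimal patterns with optimal orderings have the same worst-case guarantee as dense diagonal blocks, up to logarithms. They can still do better on particular instances.

### 5.2 Consequences for cuRegOT

**Theorem 5.3.** *Let $d\ge3$, $n\ge C$ and $\eta\le cn^{-2/(d-1)}/\log^3n$. There is a $d$-dimensional instance with uniform marginals in which at most $16n$ entries carry all but $n^{-10}$ of the mass of $T^*$, and the following holds. Suppose that either*

*(a) $\Omega$ contains the $64n$ largest entries of $T(x)$ for some $x$ with $f(x)-f^*\le c\eta/\log n$, or*

*(b) $\Omega$ omits at most $c/\log n$ of the mass of $T^*$.*

*Then, under every ordering, sparse Cholesky factorization with pattern $\Omega$ has at least $cn^2/\log^2n$ structural nonzeros and takes at least $cn^3/\log^3n$ operations.*

The objective values of cuRegOT decrease to $f^*$ (Qiu, 2026). Hence, for $k\ge64n$, all sufficiently late patterns fall under (a). The numerical factorization is repeated in every iteration, so no reuse period $S$ avoids this cost. By comparison, a gradient evaluation costs $O(n^2)$.

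The exponent $2/(d-1)$ is optimal. Suppose that $\eta\ge n^{-2/(d-1)+\delta}$ for some $0<\delta<1$, and that the marginals are uniform. For $F=2n^{2-\delta}$ we have $\Phi\le n^{1-2\delta/3}$. Restrict any pattern with $k$ entries to the blocks given by Theorem 5.1 at the optimum. By Cauchy–Schwarz, it loses mass at most $C\sqrt{k\Phi}/n$. Thus every pattern with $O(n)$ entries can be pruned to fill $2n^{2-\delta}$ while losing only $O(n^{-\delta/3})$ of the mass.

### 5.3 The Planar Case

**Theorem 5.4.** *Let $d=2$ and $\Omega=\{(i,j):T_{ij}(x)\ge\theta\}$, for any $x$ and $\theta>0$. If $\Omega$ has at most $\Delta\ge1$ entries in each row and column, then $\operatorname{fill}(H_\Omega)\le C\Delta n\log n$. Consequently, for uniform marginals and $F\ge2n$, the Hessian at the optimum satisfies*
$$r_\epsilon(H,F)\le C\epsilon^{-2}(n^2/F)\log n.$$

For $\eta=1/n$, $F=n^{3/2}$ and fixed $\epsilon$, this is $O(\sqrt n\log n)$, while $\Phi=n^{3/4}$. The assumption $d\ge3$ in Theorem 5.2 is therefore necessary.

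## 6 Conclusion

For quadratic entropic OT in fixed dimension $d\ge3$, we determined the worst-case trade-off between Cholesky fill and correction rank up to logarithmic factors, for $2n\le F\le cn^2/\log^2n$. Block-diagonal patterns attain it, and a sparse plan does not guarantee a sparse factor.

The constants are large, so the bounds do not predict running times on specific benchmarks. They also do not cover iterative inner solvers or approximate elimination that samples the fill (Kyng and Sachdeva, 2016). Such methods are a natural way around the obstruction. The exact logarithmic factors remain open.

## References

- Altschuler, J., Bach, F., Rudi, A., and Niles-Weed, J. (2019). Massively scalable Sinkhorn distances via the Nyström method. *NeurIPS*.
- Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45.
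- Bonafini, M. and Schmitzer, B. (2021). Domain decomposition for entropy regularized optimal transport. *Numer. Math.*, 149.
- Carlier, G., Pegon, P., and Tamanini, L. (2023). Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 62.
- Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*.
- Erickson, J. (2001). Nice point sets can have nasty Delaunay triangulations. arXiv:cs/0103017.
- Korhonen, T. and Lokshtanov, D. (2024). Induced-minor-free graphs: Separators, subexponential algorithms, and improved hardness results. *SODA*.
- Kyng, R. and Sachdeva, S. (2016). Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. *FOCS*.
- Leighton, F. T. (1992). *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann.
- Lipton, R., Rose, D., and Tarjan, R. (1979). Generalized nested dissection. *SIAM J. Numer. Anal.*, 16.
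- Loiskekoski, L. and Ziegler, G. M. (2017). Simple polytopes without small separators, II: Thurston's bound. arXiv:1708.06718.
- Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer.
- Miller, G., Teng, S.-H., Thurston, W., and Vavasis, S. (1997). Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44.
- Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29.
- Pan, J., Li, J., Dai, S., and Yan, M. (2026). Inexact Bregman sparse Newton method for efficient optimal transport. arXiv:2603.07156.
- Qiu, Y. (2026). cuRegOT: A GPU-accelerated solver for entropic-regularized optimal transport. arXiv:2605.08793.
- Stromme, A. (2023). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.
- Tang, X., et al. (2024). Accelerating Sinkhorn algorithm with sparse Newton iterations. arXiv:2401.12253.
- Tang, Z. and Qiu, Y. (2024). Safe and sparse Newton method for entropic-regularized optimal transport. *NeurIPS*.
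- Vandenberghe, L. and Andersen, M. (2015). Chordal graphs and semidefinite optimization. *Found. Trends Optim.*, 1.
- Wang, C. and Qiu, Y. (2025). The sparse-plus-low-rank quasi-Newton method for entropic-regularized optimal transport. *ICML*.
- Wu, D., Liang, L., and Yang, H. (2025). PINS: Proximal iterations with sparse Newton and Sinkhorn for optimal transport. arXiv:2502.03749.

## A Theoretical Analysis Details

### A.1 Proof of Theorem 5.1

Put $s=\lfloor F/(2n)\rfloor$. If $s\ge2n$, keep the whole Hessian. Otherwise run Algorithm 1 and work in its rescaled coordinates. The fill is at most $2ns\le F$.

Define $\nu_{ij}=T_{ij}^2/(\hat a_i\hat b_j)$. The squared Frobenius error is at most $2\sum_{(i,j)\notin\Omega}\nu_{ij}$.

Put $z_{ij}=X_i+Y_j$. Consider the two segments from $z_{ij}$ to $(z_{ij}+\zeta_i)/2$ and to $(z_{ij}+\zeta'_j)/2$. Let $U_{ij}$ be the set of points within distance one of their union.

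**Lemma A.1.** *For every $z\in\mathbb R^d$, we have $\sum_{i,j}\nu_{ij}\mathbf 1\{z\in U_{ij}\}\le2\sqrt e$.*

*Proof.* There are weights $w_j>0$ such that $T_{ij}/\hat a_i=\pi_j(X_i)$, where
$$\pi_j(p)=w_je^{p\cdot Y_j-\varphi(p)},\qquad\varphi(p)=\ln\sum_jw_je^{p\cdot Y_j}.$$
Note that $\zeta_i=X_i+\nabla\varphi(X_i)$. Let $p$ minimize $\varphi(p)+|p-z|^2/2$, so that $p+\nabla\varphi(p)=z$. This point does not depend on $i$ or $j$.

Suppose that $z$ is within distance one of the first segment for $(i,j)$. Then
$$z=z_{ij}+tg+u,\qquad g=\zeta_i-z_{ij},\quad0\le t\le\tfrac12,\quad|u|\le1.$$
Put $h=p-X_i$. The convex function $V=-\ln\pi_j$ has $\nabla V(X_i)=g$ and $\nabla V(p)=tg+u-h$. For $\xi=V(p)-V(X_i)$, convexity gives
$$g\cdot h\le\xi\le(tg+u-h)\cdot h\le t\xi+\tfrac14.$$
Hence $\xi\le1/2$, that is, $T_{ij}/\hat a_i\le\sqrt e\,\pi_j(p)$. The sum of $\nu_{ij}$ over all such pairs is at most
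$$\sqrt e\sum_j\pi_j(p)\sum_iT_{ij}/\hat b_j=\sqrt e.$$
Exchanging sources and targets handles the second segment. ∎

Each $U_{ij}$ contains a unit ball and lies in $\{|z|\le3\varrho\}$. Integrating the lemma gives $\sum\nu_{ij}\le C\varrho^d$. Also $\sum\nu_{ij}\le\sum T_{ij}/\hat a_i=n$. These are the first two terms of $\Phi$.

For the third, let $\omega_0(z)$ be the radius of the smallest closed ball centered at $z$ that contains more than $s$ anchors. Put $\omega=\min\{\varrho,\max\{1,\omega_0\}\}$. Both functions are 1-Lipschitz. Fix $(i,j)$ and write
$$\omega_{ij}=\omega(z_{ij}),\qquad\ell=\max\{1,|\zeta_i-z_{ij}|,|\zeta'_j-z_{ij}|\}.$$
We claim that
$$\Pr\{(i,j)\notin\Omega\}\le C\min\{1,\ell/\omega_{ij}\}\le C\int_{U_{ij}}\frac{dz}{\omega(z)}.\tag{2}$$

For the first inequality, we may assume $\omega_{ij}>8\sqrt d\,\ell$. Then $\omega_{ij}\le\omega_0(z_{ij})$. Choose the grid whose side $\delta$ satisfies $\omega_{ij}/(4\sqrt d)<\delta\le\omega_{ij}/(2\sqrt d)$. Its cell containing $\zeta_i$ lies within distance $\ell+\sqrt d\,\delta<\omega_{ij}$ of $z_{ij}$. The cell therefore has at most $s$ anchors, which all share a block. The grid separates $\zeta_i$ from $\zeta'_j$ with probability at most $\|\zeta_i-\zeta'_j\|_1/\delta\le8d\ell/\omega_{ij}$.

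For the second inequality, put $\ell'=\min\{\ell,\omega_{ij}\}\ge1$. The set $U_{ij}$ contains a set of volume at least $c\ell'$ within distance $2\ell'$ of $z_{ij}$. If $\ell=1$, take the unit ball. Otherwise take a cylinder of radius one and length $\ell'/2$ along the longer segment. On this set $\omega\le3\omega_{ij}$, which proves (2).

The number of anchors within distance $t$ of $z$ has integral at most $Cnt^d$ over $z$. Thus $\operatorname{vol}\{\omega_0\le t\}\le C(n/s)t^d$. Combining (2), Lemma A.1 and $1/\omega\le1/\varrho+1/\omega_0$ gives
$$\mathbb E\sum_{(i,j)\notin\Omega}\nu_{ij}\le C\varrho^{d-1}+C\int_0^\infty\min\{(n/s)t^d,\varrho^d\}\frac{dt}{t^2}\le C\varrho^{d-1}(n/s)^{1/d}.$$
The last step uses $d\ge2$ and $s<2n$. Since $n/s\le4n^2/F$, some shift gives the Frobenius bound.

The scaled error matrix then has at most $C\Phi/\epsilon^2$ eigenvalues of modulus above $\epsilon$. Removing their spectral components proves the rank bound. ∎

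### A.2 Proof of Proposition 4.1

**Monotone steps.** Each step of Section 4.3 moves points parallel to a unit vector $e$, which is a coordinate vector or $(e_1+e_l)/\sqrt2$. List the values of $e\cdot v$ before and after the step as $u_1<\dots<u_p$ and $u'_1<\dots<u'_{p'}$. They lie in $[0,5L]$, and consecutive values differ by at least $1/\sqrt2$.

Two nodes are related exactly when their difference is a multiple of $e$ and their pair of indices belongs to a certain set $\mathcal I$. This set is a chain in the coordinatewise order. For steps 1 and 7 this is immediate. In steps 2–6, the projection of the moving box lies strictly above that of the fixed box both before and after the move, so the induced map on projections is increasing.

Extend $\mathcal I$ to a staircase from $(1,1)$ to $(p,p')$ that increases one index by one at each move. Put $\Lambda=20L$. We choose heights $h_i,h'_j$ so that
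$$g_{ij}=(u_i-u'_j)^2+4\Lambda(h'_j-h_i)-2h_ih'_j$$
equals $0$ on $\mathcal I$ and $1/4$ on the rest of the staircase.

Set $h_1=0$. The equation at $(1,1)$ determines $h'_1$, and $|h'_1|\le L$. Each move along the staircase determines one new height. For example,
$$g_{i+1,j}-g_{ij}=(u_{i+1}-u_i)(u_{i+1}+u_i-2u'_j)-(4\Lambda+2h'_j)(h_{i+1}-h_i).$$
If all previous heights have modulus at most $2L$, this gives
$$|h_{i+1}-h_i|\le\frac{10L+1}{3\Lambda}(u_{i+1}-u_i)\le\frac{u_{i+1}-u_i}{5}.$$
The same estimate holds for $h'$ and $u'$. Each sequence therefore varies by at most $L$, and the bound $2L$ holds by induction.

For $j<j'$ we obtain
$$(g_{i+1,j}-g_{ij})-(g_{i+1,j'}-g_{ij'})\ge2\left(1-\tfrac1{25}\right)(u_{i+1}-u_i)(u'_{j'}-u'_j)>\tfrac12.$$
In the column where the staircase passes from row $i$ to row $i+1$, the difference $g_{i+1,j}-g_{ij}$ has modulus at most $1/4$. It is therefore at least $1/4$ in earlier columns and at most $-1/4$ in later ones. Within any column, $g$ thus grows by at least $1/4$ per row away from the staircase. Hence $g_{ij}\ge1/4$ outside $\mathcal I$.

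**Placing the layers.** For step $t$, use the following positions in $\mathbb R^{d-1}\times\mathbb R$ and the following weights. Here $e\cdot v=u_i$ and $e\cdot v'=u'_j$.

| Layer | Position | Weight |
|---|---|---|
| $3t$ | $(v,\ 3t\Lambda)$ | $\Lambda^2/2$ |
| $3t+1$ | $(v,\ (3t+1)\Lambda+h_i)$ | $(\Lambda+h_i)^2-\Lambda^2/2$ |
| $3t+2$ | $(v',\ (3t+2)\Lambda+h'_j)$ | $(\Lambda-h'_j)^2-\Lambda^2/2$ |
| $3t+3$ | $(v',\ (3t+3)\Lambda)$ | $\Lambda^2/2$ |

Consecutive steps agree on their shared layer. All points assigned to a node take its position and weight. Define the *gap* $G$ of a source and a target as their squared distance minus their two weights.

Between the first two layers in the table, and between the last two, the gap is the squared distance of the lattice labels. Between the middle layers it is $g_{ij}+|(v-v')^\perp|^2$, where $\perp$ denotes the component orthogonal to $e$. The second term is zero or at least $1/2$.

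Nonconsecutive layers of opposite parity are more than $2\Lambda$ apart, and all weights are at most $\Lambda^2$. So the gap is zero on network edges and at least $1/4$ on all other source–target pairs.

Place the padding groups at distinct points of an integer grid, with weight zero. There are at most $C\lambda JW$ groups, and each copy of $\mathcal N$ has diameter at most $CL\lambda$. We can therefore translate the copies and the padding grid into a cube of side $CL\lambda J^{1/d}$, at mutual distances at least $2\Lambda$. Now indexing all sources by $i$ and all targets by $j$, we have $G_{ij}=0$ where $P_{ij}>0$, and $G_{ij}\ge1/4$ elsewhere.

**Passing to the entropic problem.** On its support, $P$ has the form $P_{ij}=\rho_i\rho'_j$. To see this, give layer $0$ the factor $q^{-1/2}$ and determine the factor of each later layer from the previous one. The entries of $qP$ on network edges lie in $[1/16,1]$, so every factor is at most $16^{3K}\le n^{168}$. A padding group with $q'$ sources uses the factor $1/\sqrt{q'}$.

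Let $\mu\le CL^2\lambda^2J^{2/d}$ be the largest squared source–target distance, and divide all positions by $\sqrt\mu$. For the resulting instance, the matrix
$$\widetilde T_{ij}=n^{-1}\rho_i\rho'_j\exp\{-G_{ij}/(\eta\mu)\}$$
equals $T(\tilde x)$ for some $\tilde x$. It agrees with $P/n$ on the support of $P$. If $c_1$ is small enough, then
$$\mathrm{KL}(P/n\,\|\,\widetilde T)\le n^{337}e^{-1/(4\eta\mu)}<n^{-10}.$$
By continuity, this strict inequality survives a small perturbation that makes the points distinct.

Finally, $P/n$ has the prescribed marginals, so $\mathrm{KL}(P/n\,\|\,T(x))-f(x)/\eta$ does not depend on $x$. Since $f(\tilde x)\ge f^*$, inequality (1) follows. ∎

### A.3 Proof of Theorem 5.2

**Lemma A.2.** *Color some nodes of $\mathcal N$ red and some blue, allowing a node to have both colors. Suppose that each color occurs on at least $W/5$ inputs, and that at most $W/40$ nodes are uncolored. Then $\mathcal N$ has an induced matching of at least $W/400$ edges, each joining a red node to a blue node.*

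*Proof.* Walk forward through $\mathcal N$, making each binary choice uniformly. List the bits of $v_1$ from lowest to highest, followed by those of $v_l$ from highest to lowest. A round inserts a fresh bit at the front of this list and discards the last bit. Thus, from any input, the walk ends at a uniform node of the last layer. From a uniform input, it is uniform on every layer, by biregularity.

Start one walk at a uniform red input and another at a uniform blue input. Couple them to have the same endpoint. Each visits any given node with probability at most $5\cdot2/W$. Together they form a walk of positive length from a red node to a blue node. This walk contains an uncolored node or a red–blue edge.

Let $\mathcal M$ be a maximal matching of red–blue edges. Its endpoints and the uncolored nodes together meet every such walk. Hence $(2|\mathcal M|+W/40)\cdot20/W\ge1$, so $|\mathcal M|\ge W/80$. Since degrees are at most three, each edge of $\mathcal M$ is joined to at most four others. Greedy selection keeps at least a fifth of them as an induced matching. ∎

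**Lemma A.3.** *Let $\Gamma$ be a chordal graph with at most $F$ vertices plus edges, let $V_*$ be a nonempty vertex set, and let $t\ge1$ be an integer. There is a union $Z$ of at most $t$ cliques such that every component of $\Gamma-Z$ contains at most $|V_*|/t$ vertices of $V_*$. Moreover, $|Z|\le\sqrt{2tF}$.*

*Proof.* Root a tree decomposition whose bags are cliques. While possible, take a lowest bag whose subtree contains more than $|V_*|/t$ remaining vertices of $V_*$. Add that bag to $Z$ and discard all vertices in the subtree. This happens fewer than $t$ times, and the choice of a lowest bag gives the bound on components.

Write $Z$ as a disjoint union of cliques of sizes $z_1,\dots,z_t$, some possibly empty. Then $\sum z_i^2\le2F$, and Cauchy–Schwarz bounds $|Z|$. ∎

**Choice of parameters.** Put
$$n_0=\frac n{50\lambda},\qquad L_0=c_1\eta^{-1/2}\lambda^{-3/2},\qquad J_0=\frac{n^2}{2\cdot10^{10}\lambda^2F}.$$
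The assumption on $F$ gives $J_0\ge1$. Let $J=\lfloor\min\{J_0,(L_0/2)^d,n_0/2^{d-1}\}\rfloor$. If $J=0$, then $\Phi\le C\lambda^{3d/2}$, so $r_*=0$ for small $c$ and there is nothing to prove.

Otherwise let $L\ge2$ be the largest power of two with $LJ^{1/d}\le L_0$ and $JL^{d-1}\le n_0$. Set $q=\lfloor n_0/(JW)\rfloor$. Then $n/(100\lambda)\le JqW\le n/(50\lambda)$, so Proposition 4.1 applies.

Maximality of $L$ gives $JW\ge2^{1-d}\min\{n_0,L_0^{d-1}J^{1/d}\}$. Use this bound when $J_0$ attains the minimum defining $J$, and use $JW\ge J$ otherwise. In both cases,
$$JW\ge c\min\{n_0,L_0^d,L_0^{d-1}J_0^{1/d}\}\ge c\,\Phi/\lambda^{3d/2}.\tag{3}$$

**Finding missing entries.** Let $\operatorname{fill}(A)\le F$, and take a chordal graph witnessing this. Apply Lemma A.3 to the $JqW$ input points, with $t=100J$. Every resulting component has at most $qW/100$ input points. Since $J\le J_0$,
$$|Z|\le\sqrt{200JF}\le JqW/100.\tag{4}$$
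At least half of the copies therefore have at most $qW/50$ points in $Z$.

Color each component red or blue, independently and uniformly. In each of these copies, the number of input points of either color has mean at least $0.49qW$ and variance at most $(qW)^2/400$. By Chebyshev's inequality, both numbers are at least $0.3qW$ with probability above $1/2$. Fix a coloring for which this holds in at least $J/4$ of these copies.

In each such copy, give a node a color if at least a tenth of its points have that color. Each color then occurs on at least $W/5$ inputs. An uncolored node has at least $0.8q$ points in $Z$, so there are at most $W/40$ uncolored nodes. Lemma A.2 yields an induced matching of at least $JW/1600$ edges in total.

**The rank bound.** Select as rows the red points at the red ends of the matching. Select as columns the blue points at the blue ends. These index sets are disjoint. The matrix $A$ vanishes on this submatrix, because its rows and columns lie in different components.

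The same submatrix of $\left[\begin{smallmatrix}I&P\\P^T&I\end{smallmatrix}\right]$ is block diagonal, because the matching is induced. Each block is constant, has entries at least $1/(16q)$, and has at least $q/10$ rows and columns. So each block has a singular value of at least $1/160$.

At the optimum, $D=I/(\eta n)$. By (1) and Pinsker's inequality, $\|nT^*-P\|_2\le\sqrt2\,n^{-4}<10^{-3}$. Hence $D^{-1/2}(H-A)D^{-1/2}$ has at least $JW/1600$ singular values that are at least $1/160-10^{-3}>1/200$. Together with (3), this proves $r_{1/200}(H,F)\ge r_*$.

**The linearized step.** Suppose that $I-\gamma B^{-1}H$ has $t$ eigenvalues of modulus above $1/401$. Then
$$H^{-1/2}(B/\gamma)H^{-1/2}-I=E+R',\qquad\|E\|_2\le1/400,\quad\operatorname{rank}R'\le t.$$
Since $H\preceq2D$, the matrix $A/\gamma+R/\gamma-H^{1/2}R'H^{1/2}$ approximates $H$ with scaled error at most $1/200$. Therefore $t+\operatorname{rank}R\ge r_*$. ∎

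### A.4 Proof of Theorem 5.3

Take $J=q=1$, and let $L$ be the largest power of two with $W\le n/(50\lambda)$. Proposition 4.1 applies, and $W\ge n/(50\cdot2^{d-1}\lambda)$. The support of $P$ has at most $16n$ entries. By (1), the mass of $T^*$ outside it is at most $n^{-10}$.

We first show that $\Omega$ omits fewer than $W/400$ entries of this support, provided that $c$ is small and $n$ is large.

In case (a), the divergence in (1) is at most $2c/\log n$. Each support entry with $T_{ij}(x)<1/(32n)$ contributes at least $(\ln2-1/2)/(16n)>1/(100n)$ to it. So there are at most $200cn/\log n$ such entries. By the log-sum inequality, the total mass $\sigma$ of $T(x)$ satisfies $\sigma-1-\ln\sigma\le2c/\log n$, so $\sigma<2$. Thus fewer than $64n$ entries are at least $1/(32n)$, and $\Omega$ contains all of them.

In case (b), Pinsker's inequality shows that $\Omega$ omits at most $2c/\log n$ of the mass of $P/n$. This accounts for at most $32cn/\log n$ support entries.

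Now take any chordal graph containing the graph of $H_\Omega$. Suppose that all its cliques have at most $W/10^4$ vertices. Lemma A.3 with $t=100$ then gives $|Z|\le W/100$. The argument following (4) produces at least $W/400$ support entries joining different components. None of them is in $\Omega$, a contradiction.

Every elimination ordering therefore creates a clique with more than $W/10^4$ vertices. This clique alone accounts for at least $cW^2$ structural nonzeros and $cW^3$ operations. ∎

### A.5 Proof of Theorem 5.4

We use two published results.

- Every continuous map from $K_5$ to the plane sends some two vertex-disjoint edges to intersecting curves (van Kampen–Flores; see Matoušek, 2003).
- Fix a graph $\Xi$. Suppose that a graph with $t$ vertices and $m\ge1$ edges has no induced minor $\Xi$, meaning that $\Xi$ cannot be obtained by vertex deletions and edge contractions. Then removing $O_\Xi(\sqrt m)$ vertices splits it into two mutually nonadjacent sets, each of size at most $2t/3$ (Korhonen and Lokshtanov, 2024).

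**An excluded induced minor.** Let $\Xi$ be $K_5$ with every edge subdivided three times. Suppose that $\Xi$ is an induced minor of the bipartite graph $\Omega$. For each vertex $u$ of $K_5$, merge its branch set with those of its four neighbors in $\Xi$. The merged set is connected and contains a target $j_u$.

For each edge $uv$ of $K_5$, take a path from $j_u$ to $j_v$ through the two merged sets and the branch set of the middle subdivision vertex. Paths for vertex-disjoint edges are disjoint, and no edge of $\Omega$ joins them. Draw each path by joining its consecutive targets with straight segments.

Consider one segment from each of two such paths, with intermediate sources $i$ and $i'$. The quantity $\ln(T_{ij}/T_{i'j})$ is an affine function of $Y_j$. By the threshold rule, it is positive at both ends of the first segment and negative at both ends of the second. The segments are therefore disjoint, contradicting the first cited result.

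By the second result, every induced subgraph on $t$ vertices has a balanced separator of size at most $\kappa\sqrt t$, where $\kappa=C\sqrt\Delta\ge1$.

**Counting the fill.** We apply the dissection of Lipton et al. (1979), keeping track of $\kappa$. Split each piece $U$ with $|U|>144\kappa^2$ by a separator $Z_U$, and include $Z_U$ in both children. Each child has size at most $3|U|/4$. At a leaf, put $Z_U=U$. In all cases $|Z_U|\le12\kappa\sqrt{|U|}$.

A split increases total size by a factor of at most $1+\kappa/\sqrt{|U|}$. The product of these factors along any branch is less than two. Each level thus has total size at most $4n$, and $\sum_U|U|\le Cn\log n$.

Assign each vertex to the highest piece whose separator contains it, and eliminate from the leaves upward. Let $\partial U$ consist of the vertices of $U$ that lie in separators of proper ancestors. The column of a vertex assigned to $U$ is supported in $Z_U\cup\partial U$. So the fill is at most $\sum_U|Z_U|(|Z_U|+|\partial U|)$.

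For $w\in\partial U$, charge $|Z_U|$ to the pair $(w,U')$, where $U'$ is the lowest proper ancestor with $w\in Z_{U'}$. The pieces charged to one pair form two descending paths, so that pair receives at most $C\kappa\sqrt{|U'|}$. The fill is therefore at most $C\kappa^2\sum_U|U|\le C_2\Delta n\log n$ for a constant $C_2$.

**The rank bound.** For uniform marginals, take $\Delta=\lfloor F/(C_2n\log n)\rfloor$. If $\Delta=0$, the bound follows from $r_\epsilon\le2n$. Otherwise threshold $T^*$ at $\theta=1/(n\Delta)$. Each row and column keeps at most $\Delta$ entries, so the fill is at most $F$. The squared scaled Frobenius error is at most $2n^2\theta=2n/\Delta$. Removing the eigenvalues of modulus above $\epsilon$ completes the proof. ∎
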